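\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\T}{^{\intercal}}
\newcommand{\NT}{{\rm NT}}
\newcommand{\AT}{{\rm AT}}
\newcommand{\CO}{{\rm CO}}
\newcommand{\TP}{{\rm TP}}
\newcommand{\FP}{{\rm FP}}
\newcommand{\FN}{{\rm FN}}
\newcommand{\UB}{{\rm UB}}
\newcommand{\LB}{{\rm LB}}
\newcommand{\po}[1]{^{\langle #1\rangle}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of Consistency for Classifier-Based Bounds on Network
Effects in Cluster Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
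\maketitle

\begin{abstract}
In cluster randomized trials (CRTs) with noncompliance and interference, the
effects among never-takers, always-takers, and compliers are generally only
partially identified. Park and Kang bound these effects by combining compliance
classifiers with a linear program, and their main asymptotic theorem says that
the estimated bounds are consistent. However, its proof rests on a long analysis
of a joint estimating equation whose derivative diverges with the number of
clusters. This paper gives a short, self-contained proof. We handle the learner
by convexity, the classification threshold by monotonicity, and the linear
program by duality. The proof uses no uniform law of large numbers, no rate of
convergence, and no derivative of the smoothed indicator function. The same
argument allows cluster sizes to grow and covers any learner that is consistent
in mean absolute error.\\
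{\it Keywords:} Bounds, Classification, Linear Programming, Noncompliance,
Randomization Inference
\end{abstract}

\section{Introduction}

\subsection{Motivation: Estimating Bounds on Network Effects in Cluster
Randomized Trials}

When a cluster randomized trial (CRT) offers a preventive measure against an
infectious disease, people who decline it may still benefit from those around
them who accept it. For example, \citet{Cowling2009} randomized households in
Hong Kong to receive face masks and hand sanitizer, and many members of the
treated households did not use them. To learn whether these never-takers were
protected by their relatives, one would compare them with the never-takers in
control households. The data do not reveal who the latter are.

\citet{PK}, henceforth PK, address this by predicting each person's compliance
type from covariates. The predictions and their error rates enter a linear
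program (LP), whose minimum and maximum bound the effect for each type. In
practice, both the classifiers and the inputs of the LP are estimated from a
single randomization. Theorem 4.2 of PK justifies the method by showing that the
estimated bounds are consistent for the population bounds.\footnote{Theorem and
section numbers of PK refer to arXiv:2012.13885, including its supplement.}

The proof of that theorem takes up most of the proof sections of their
supplement (Sections C.3, D.2, and D.3). It stacks the coefficients of the
learner and the classification threshold into one estimating equation, which
contains a smoothed indicator whose slope is of the order of the number of
clusters. To control this equation, PK verify eight intermediate conditions,
bound its derivative near and away from the threshold, bound its norm from below
on shrinking spheres, and use a covering argument for uniform convergence. This
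gives a rate for the parameters. A separate Taylor expansion treats the complier
classifier, and a decomposition into polyhedral cones treats the LP.

\subsection{Our Contributions and Prior Work}

We prove the theorem without analyzing the joint equation. The learner does not
depend on the threshold, so it can be studied first, by convexity. Given the
learner, the threshold solves a monotone equation in one variable, so it can be
located by comparison with two fixed thresholds. For this comparison, the
smoothed indicator only has to be close to the true indicator, and its steepness
causes no difficulty. One argument serves all three compliance types. Finally, a
deterministic inequality controls the estimated LP, whether or not it is feasible
and whichever optimal solution is selected.

As a byproduct, we remove the assumption of bounded cluster sizes, which PK
identify as a limitation, and we allow general learners without sample splitting.
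We use no result of PK. Their other two main-text theorems, on intent-to-treat
effects and on sharpness, already have short proofs and are not revisited.

The individual tools are known, and our contribution is to show that they
suffice. Locating a monotone root by two fixed points is the textbook argument
for sample quantiles \citep[Lemma 5.10]{vdV}. Passing from scores and thresholds
to classifiers through a margin condition follows \citet{Kennedy2020}, as PK also
do; see \citet{Sadinle2019} for a related analysis of estimated cut-offs with
independent data. Our condition on the learner is a mean absolute error version
of the stability condition of \citet{GuoBasse}. They and \citet{Qu2024} study
convex risk minimization under randomization. Sensitivity bounds for linear
systems go back to \citet{Hoffman1952}, and bounds through subdeterminants appear
in \citet{Cook1986}. The closest result to our LP lemma is due to
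\citet{Voronin2025}, who shows that the unpenalized objective at a penalized
optimum is root-$n$ consistent. That result allows an estimated constraint matrix
and requires a slowly diverging penalty. Here the matrix is known, which permits
a bound that is uniform over all large penalties. We know of no proof of PK's
theorem other than the original.

\section{Setup}

\subsection{Review: Notation}

There are $J$ clusters of sizes $n_1,\ldots,n_J$ and $N=\sum_j n_j$ individuals.
Cluster $j$ has assignment $Z_j\in\{0,1\}$. Its $i$th member has treatment
receipt $D_{ji}\in\{0,1\}$, outcome $Y_{ji}$, and covariates
$\bX_{ji}\in\mathbb{R}^p$, where $p$ is fixed. For an array $g=(g_{ji})$, the
population mean and the mean in arm $z\in\{0,1\}$ are
\[
\M g=\frac1N\sum_{ji}g_{ji},\qquad
\M_z g=\frac{\sum_{ji}\ind(Z_j=z)g_{ji}}{\sum_{ji}\ind(Z_j=z)}.
\]
Operations on arrays are entrywise, and we usually drop the subscript $ji$. Let
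$\rho=\max_j n_j/N$ be the share of the largest cluster.

As in PK, the potential outcomes, the covariates, and the noise terms introduced
below are held fixed, so only the assignment is random. A quantity is called
\emph{fixed} if it does not depend on the assignment. Fixed quantities may depend
on $J$, and limits are taken as $J\to\infty$.

\subsection{Review: Assumptions and Causal Estimands}

We use four of PK's six design assumptions and keep their labels.
\begin{enumerate}[itemsep=2pt]
\item[(A1)] (\textit{Partial interference}): $D_{ji}=D_{ji}^{(Z_j)}$ and
$Y_{ji}=Y_{ji}\po{Z_j}$ for fixed arrays $D^{(z)}$ and $Y\po z$.
\item[(A2)] (\textit{Cluster randomization}): The treated clusters are a simple
random sample of size $m$, and $m/J$ stays bounded away from $0$ and $1$.
\item[(A5)] (\textit{Monotone receipt}): $D^{(0)}\le D^{(1)}$.
\item[(A6)] (\textit{Bounded, monotone outcome}): $0\le Y\po0\le Y\po1\le1$.
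\end{enumerate}
The other two, a nonzero effect of assignment on receipt (A3) and an exclusion
restriction (A4), play no further role in the proof.

The indicators of never-takers, always-takers, and compliers are
$\NT=1-D^{(1)}$, $\AT=D^{(0)}$, and $\CO=1-\NT-\AT$. The letter $t$ denotes
either a type or its indicator array. Type $t$ has share $\pi_t=\M t$ and effect
$\tau_t=\M\{t(Y\po1-Y\po0)\}/\pi_t$. The shares are estimated by
\[
\wh\pi_\NT=\M_1\NT,\qquad \wh\pi_\AT=\M_0\AT,\qquad
\wh\pi_\CO=1-\wh\pi_\NT-\wh\pi_\AT .
\]

\subsection{Review: Compliance Type Classifiers}\label{sec:classifier}

Let $\Tr_t$ be the mean used to train the classifier for type $t$, namely
$\Tr_\NT=\M_1$, $\Tr_\AT=\M_0$, and $\Tr_\CO=\M$. PK's theorem concerns two
choices of a link $\sigma$ and a loss $\ell_t$.
\begin{enumerate}[itemsep=2pt,leftmargin=2.2cm]
\item[(Linear)] $\sigma(v)=v$ and $\ell_t(\theta)=(t-\bX\T\theta)^2/2$.
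\item[(Logistic)] $\sigma(v)=1/(1+e^{-v})$ and
$\ell_t(\theta)=\log(1+e^{\bX\T\theta})-t\bX\T\theta+\lambda\|\theta\|^2/2$, for a
constant $\lambda>0$.
\end{enumerate}
For $t\in\{\NT,\AT\}$, let $\theta_t^*$ minimize $\M\ell_t$ and let
$\wh\theta_t$ minimize $\Tr_t\ell_t$. For compliers, put
\[
\theta^*_\CO=-\pi_\NT\theta^*_\NT-\pi_\AT\theta^*_\AT,\qquad
\wh\theta_\CO=-\wh\pi_\NT\wh\theta_\NT-\wh\pi_\AT\wh\theta_\AT .
\]
The population and estimated scores are $f_t=\sigma(\bX\T\theta_t^*)+e_t$ and
$\wh f_t=\sigma(\bX\T\wh\theta_t)+e_t$, where $e_t$ is a fixed array of noise that
breaks ties.

The thresholds are computed with a surrogate indicator $\I_{c,h}$, where
$0<c<1/2$ and $h>0$. It equals $c\exp\{(1-2c)(v+h)/(2ch)\}$ for $v\le-h$, is
linear on $[-h,h]$, and satisfies $\I_{c,h}(v)+\I_{c,h}(-v)=1$. Thus it increases
continuously from $0$ to $1$, and
\begin{equation}\label{eq:sandwich}
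\ind(v\ge h)-c\ \le\ \I_{c,h}(v)\ \le\ \ind(v>-h)+c .
\end{equation}
The thresholds $q_t^*$ and $\wh q_t$ solve
\begin{equation}\label{eq:threshold}
\M\,\I_{c,h}(f_t-q_t^*)=\pi_t,\qquad
\Tr_t\,\I_{\wh c,\wh h}(\wh f_t-\wh q_t)=\wh\pi_t ,
\end{equation}
and the classifiers are $C_t=\ind(f_t\ge q_t^*)$ and
$\wh C_t=\ind(\wh f_t\ge\wh q_t)$. The tuning parameters may vary with $t$, and
$(\wh c,\wh h)$ may equal $(c,h)$ or be chosen from the data. PK take $c$ of order
$1/\log J$ and $h$ of order $1/J$. Throughout, we require only that $c,h\to0$ and
$\wh c,\wh h=o_P(1)$.

\subsection{Review: The Linear Program and Its Estimator}\label{sec:lp}

We divide all of PK's totals by $N$. The inputs of the LP are the shares $\pi_t$
and
\begin{gather*}
S\po z=\M Y\po z,\qquad S_\NT\po1=\M(Y\po1\NT),\qquad S_\AT\po0=\M(Y\po0\AT),\\
S_{C,t}\po z=\M(Y\po zC_t),\qquad R_t=\M\{t(1-C_t)\}.
\end{gather*}
Its variable $x\in\mathbb{R}^{18}$ has entries $\TP_t\po z,\FP_t\po z,\FN_t\po z$.
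These represent the outcome totals among the true positives, false positives, and
false negatives of $C_t$. For all $t$ and $z$, the constraints are
\begin{equation}\label{eq:lp}
\begin{gathered}
\textstyle\sum_{t'}(\TP_{t'}\po z+\FN_{t'}\po z)=S\po z,\qquad
\TP_t\po z+\FP_t\po z=S_{C,t}\po z,\\
\TP_\NT\po1+\FN_\NT\po1=S_\NT\po1,\qquad \TP_\AT\po0+\FN_\AT\po0=S_\AT\po0,\\
\TP_t\po0\le\TP_t\po1\le\pi_t-R_t,\quad \FP_t\po0\le\FP_t\po1\le R_t,\quad
\FN_t\po0\le\FN_t\po1\le R_t,\quad x\ge0 .
\end{gathered}
\end{equation}
Write \eqref{eq:lp} as $Ax\le b$, with each equality split into two inequalities.
The matrix $A$ is a constant integer matrix, and $b$ is a constant linear function
of the inputs. Define $w_t$ by
$w_t\T x=\TP_t\po1+\FN_t\po1-\TP_t\po0-\FN_t\po0$. The bounds $\LB_t$ and $\UB_t$
on $\tau_t$ are the minimum and maximum of $w_t\T x/\pi_t$ subject to $Ax\le b$,
and they lie in $[0,1]$. This definition presupposes that \eqref{eq:lp} is
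feasible, and so do we. Section \ref{sec:additional} checks that PK's choice of
$(c,h)$ makes it so.

To estimate the inputs, let
$W_{t,z}(g)=\wh\pi_t\,\M_z(g\wh C_t)/\M_z\wh C_t$. PK's estimators are
\begin{gather*}
\wh S\po z=\M_zY\po z,\quad \wh S_\NT\po1=\M_1(Y\po1\NT),\quad
\wh S_\AT\po0=\M_0(Y\po0\AT),\quad \wh S_{C,t}\po z=W_{t,z}(Y\po z),\\
\wh R_\NT=W_{\NT,1}(1-\NT),\quad \wh R_\AT=W_{\AT,0}(1-\AT),\quad
\wh R_\CO=W_{\CO,1}(\NT)+W_{\CO,0}(\AT).
\end{gather*}
Substituting these and $\wh\pi_t$ into $b$ gives $\wh b$. Since $Ax\le\wh b$ may
be infeasible, PK solve an elastic program, which charges a price $\Lambda$ per
unit of violation.\footnote{We follow the constraints in PK's main text and the
elastic program in their proof (Section C.3). The display in their Section A.5.1
interchanges the labels FP and FN in the constraints, and prints the elastic
variables of the inequalities with the opposite sign.} After the elastic variables
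are minimized out, the estimators are
\begin{equation}\label{eq:elastic}
\wh x^{\pm}\in\arg\max_{x\ge0}
\big\{\pm w_t\T x-\Lambda\|(Ax-\wh b)_+\|_1\big\},\qquad
\wh\UB_t=\frac{w_t\T\wh x^{+}}{\wh\pi_t},\qquad
\wh\LB_t=\frac{w_t\T\wh x^{-}}{\wh\pi_t}.
\end{equation}
For $\Lambda\ge1$, each problem is an LP whose objective is at most
$|\wh\pi_t|$, so maximizers exist. We allow any choice of maximizer and any
$\Lambda$ with $P(\Lambda\ge4400)\to1$. This covers both the sufficiently large
constant in PK's proof and the value $\Lambda=10^6N\wh\pi_t$ that corresponds to
their description of the method. If a root does not exist or a denominator
vanishes, the estimators may be defined arbitrarily; the proofs show that this
event has probability tending to zero.

\subsection{Problem Statement}

Theorem 4.2 of PK asserts that, for each type $t$,
\begin{equation}\label{eq:goal}
\wh\LB_t-\LB_t=o_P(1)\qquad\text{and}\qquad \wh\UB_t-\UB_t=o_P(1).
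\end{equation}
Its hypotheses are (A1)--(A6) and their Assumption A.2, which we restate.

\begin{assumption}\label{as:PK}
The learner is (Linear) or (Logistic), and the following hold for each $t$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Cluster sizes are bounded, $m/J$ and $\pi_t$ have limits in $(0,1)$, and
$\M(Y\po zt)$, $S_{C,t}\po z$, and $R_t$ converge.
\item The population parameters are interior to a compact parameter space.
\item $\M(\bX\bX\T)$ is nonsingular and has a nonsingular limit, and
$\max_{ji}\|\bX_{ji}\|=O(\log J)$.
\item (a) At interior coefficients that give nonconstant scores, the fraction of
scores in a given interval $(q_1,q_2]$ of interior thresholds is at most a
constant times $q_2-q_1$. (b) At $\theta_t^*$, the fraction in a given interval
$(q_1,q_2]$ within a neighborhood of $q_t^*$ is at least $\kappa_J(q_2-q_1)$,
where $\kappa_J$ has a positive limit.
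\end{enumerate}
\end{assumption}

The scores form a finite set, so (iv) cannot hold for arbitrarily short intervals
at a given $J$ and must be read asymptotically. We use it only at $\theta_t^*$,
for the intervals $(q_t^*-\delta,q_t^*]$ and $(q_t^*,q_t^*+\delta]$, with
$\delta$ a small constant and $J$ large. PK apply it on both sides of $q_t^*$ even
to intervals that shrink with $J$ (their Sections D.2.7 and D.2.8).

\section{Analyzing the Estimated Bounds}

\subsection{Overview}

The obstacle to \eqref{eq:goal} is that $\wh C_t$ is trained and evaluated on the
same randomization. In a finite population, however, each arm contains a
nonvanishing fraction of the individuals. An error that is small on average over
the population is therefore small on average over either arm, however it depends
on the assignment. So it is enough to show that $\wh C_t$ and $C_t$ disagree on a
vanishing fraction of the population.

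Suppose the scores $\wh f_t$ and $f_t$ are close for most individuals. If
$\wh q_t$ were noticeably above $q_t^*$, the estimated classifier would select too
few people to satisfy \eqref{eq:threshold}. If it were noticeably below, it would
select too many. Hence the thresholds are close, and the classifiers essentially
differ only for the few individuals whose scores are near $q_t^*$. The inputs of
the LP are then consistent, and the error of the LP is at most a constant times
the error of its inputs.

\subsection{Theoretical Properties}

Let $F_t(v)=\M\,\ind(f_t-q_t^*>v)$ be the fraction of population scores that
exceed the threshold by more than $v$. The argument needs the following
conditions.

\begin{assumption}\label{as:ours}
For each type $t$:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item (\textit{No dominant cluster or vanishing type}): $\rho\to0$ and
$\liminf_J\pi_t>0$.
\item (\textit{Little mass at the threshold}):
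$\lim_{\delta\downarrow0}\limsup_J\{F_t(-\delta)-F_t(\delta)\}=0$.
\item (\textit{Some mass on each side}): For every $\delta>0$, both
$F_t(-\delta)-F_t(0)$ and $F_t(0)-F_t(\delta)$ have positive limit inferior.
\end{enumerate}
\end{assumption}

Theorem \ref{thm:general} shows that consistent scores give consistent bounds,
regardless of how the scores were produced.

\begin{theorem}\label{thm:general}
Let $f_t$ be any fixed arrays and $\wh f_t$ any data-dependent arrays, and build
the classifiers and bounds from them by
\eqref{eq:threshold}--\eqref{eq:elastic}. Suppose (A1), (A2), (A5), (A6), and
Assumption \ref{as:ours} hold, and
\begin{equation}\label{eq:stable}
\M|\wh f_t-f_t|=o_P(1),\qquad t\in\{\NT,\AT,\CO\}.
\end{equation}
Then \eqref{eq:goal} holds for each $t$.
\end{theorem}

Theorem \ref{thm:PK} verifies \eqref{eq:stable} for PK's learners and recovers
their result.

\begin{theorem}\label{thm:PK}
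Suppose (A1), (A2), (A5), and (A6) hold and the learner is (Linear) or (Logistic).
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If Assumption \ref{as:ours} holds, the eigenvalues of $\M(\bX\bX\T)$ are
bounded away from $0$ and $\infty$, and $\rho\max_{ji}\|\bX_{ji}\|^2\to0$, then
\eqref{eq:stable} and \eqref{eq:goal} hold.
\item In particular, Assumption \ref{as:PK} implies \eqref{eq:goal}. That is,
Theorem 4.2 of PK holds.
\end{enumerate}
\end{theorem}

We make two remarks. First, part (a) requires neither a compact parameter space
nor convergence of the population quantities. With bounded covariates, its only
restriction on cluster sizes is $\rho\to0$, so it applies to trials of villages or
schools as well as to households like those in the Hong Kong study. Second, both
theorems remain true if one reports the ordinary plug-in LP whenever it is
feasible; see Lemma \ref{lem:lp}(a).

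\section{Conclusion}

The consistency of PK's bounds follows from Chebyshev's inequality together with
convexity of the loss, monotonicity of the threshold equation, and LP duality. For
investigators who wish to use a different learner, Theorem \ref{thm:general}
reduces the work to checking the average error \eqref{eq:stable} and the behavior
of the population scores near one point. Our results concern consistency only. We
make no claim about rates or about the validity of resampling confidence sets for
the bounds.

\newpage
\section*{Supplementary Material}

Section \ref{sec:additional} checks that the population bounds are well defined.
Section \ref{sec:lemmas} states three lemmas. Section \ref{sec:thmproofs} derives
the theorems from them, and Section \ref{sec:lemproofs} proves the lemmas.

\appendix

\section{Additional Results: Feasibility of the Population Program}
\label{sec:additional}

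If $\M C_t=\pi_t$ for each $t$, the false positives and false negatives of $C_t$
both have share $R_t$. By (A6), the true values
\[
\TP_t\po z=\M(Y\po ztC_t),\quad \FP_t\po z=\M\{Y\po z(1-t)C_t\},\quad
\FN_t\po z=\M\{Y\po zt(1-C_t)\}
\]
then satisfy \eqref{eq:lp}. PK tune the surrogate to achieve $\M C_t=\pi_t$, and
this can be checked directly. Let $k=N\pi_t$, and let $\Delta>0$ be the gap
between the $k$th and $(k+1)$th largest scores. Suppose
$N\I_{c,h}(-\Delta)<1/2$. Since $\I_{c,h}(0)=1/2$, the sum
$\sum_{ji}\I_{c,h}(f_{t,ji}-q)$ is less than $k$ when $q$ is the $k$th largest
score and greater than $k$ when $q$ is the next one. So $q_t^*$ lies strictly
between them, and $\M C_t=\pi_t$. PK choose $h=\Delta/4$ and $c=1/\log N'$ with
$N'=\max(k,N-k)$, for which $N\I_{c,h}(-\Delta)=ce^3N(N')^{-3/2}\to0$.

\section{Useful Lemmas}\label{sec:lemmas}

\begin{lemma}[Means in each arm]\label{lem:mean}
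Suppose (A2) holds and $\rho\to0$. Let $g$ be a fixed array with
$\rho\,\M g^2\to0$, and let $\wh g$ be any random array with
$\M|\wh g-g|=o_P(1)$. Then $\M_z\wh g=\M g+o_P(1)$ for $z=0,1$.
\end{lemma}

\begin{lemma}[Classifiers]\label{lem:classifier}
Under the hypotheses of Theorem \ref{thm:general}, $\M C_t=\pi_t+o(1)$ and
$\M|\wh C_t-C_t|=o_P(1)$ for each $t$.
\end{lemma}

\begin{lemma}[Linear program]\label{lem:lp}
Let $w=\pm w_t$, $U(b)=\max\{w\T x:Ax\le b\}$, and $H=2200$. Suppose $Ax\le b$ is
feasible.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $Ax\le b'$ is also feasible, then $|U(b')-U(b)|\le H\|b'-b\|_1$.
\item If $\Lambda\ge2H$, every maximizer $\wh x$ of
$w\T x-\Lambda\|(Ax-\wh b)_+\|_1$ over $x\ge0$ satisfies
$|w\T\wh x-U(b)|\le4H\|\wh b-b\|_1$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorems in the Main Paper}\label{sec:thmproofs}

\subsection{Proof of Theorem \ref{thm:general}}

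By Lemma \ref{lem:mean}, $\wh\pi_t$, $\wh S\po z$, $\wh S_\NT\po1$, and
$\wh S_\AT\po0$ are consistent. For any fixed array $g$ with entries in $[0,1]$,
Lemmas \ref{lem:mean} and \ref{lem:classifier} give
$\M_z(g\wh C_t)=\M(gC_t)+o_P(1)$. In particular, $\M_z\wh C_t=\pi_t+o_P(1)$. Since
$\pi_t$ is bounded away from zero,
\[
W_{t,z}(g)=\M(gC_t)+o_P(1).
\]
Hence $\wh S_{C,t}\po z$ is consistent. Using $\NT+\AT=1-\CO$ for the compliers,
we also get
\[
\wh R_t=\M\{(1-t)C_t\}+o_P(1)=R_t+(\M C_t-\pi_t)+o_P(1)=R_t+o_P(1).
\]
Thus $\|\wh b-b\|_1=o_P(1)$. By Lemma \ref{lem:lp}(b),
$\wh\pi_t\wh\UB_t-\pi_t\UB_t$ and $\wh\pi_t\wh\LB_t-\pi_t\LB_t$ are $o_P(1)$.
Dividing by $\wh\pi_t=\pi_t+o_P(1)$ and using $\LB_t,\UB_t\in[0,1]$ gives
\eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:PK}}

(a) Let $K=\max_{ji}\|\bX_{ji}\|$, and first take $t\in\{\NT,\AT\}$. There is a
constant $\kappa>0$ such that the Hessian of $\M\ell_t$ is at least $\kappa I$
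everywhere, and with probability tending to one so is that of $\Tr_t\ell_t$. For
(Logistic), take $\kappa=\lambda$. For (Linear), the Hessians are $\M(\bX\bX\T)$
and $\Tr_t(\bX\bX\T)$. They differ by $o_P(1)$ by Lemma \ref{lem:mean}, because
$\rho\,\M\|\bX\|^4\le\rho K^2\M\|\bX\|^2\to0$.

The residual $r=\sigma(\bX\T\theta_t^*)-t$ satisfies $\M r^2\le1$: for (Logistic),
$|r|\le1$, and for (Linear), $\theta_t^*$ fits at least as well as $\theta=0$. So
$\rho\,\M\|\bX r\|^2\le\rho K^2\to0$. As the gradient of $\M\ell_t$ vanishes at
$\theta_t^*$, the gradient of $\Tr_t\ell_t$ there is
$\gamma=\Tr_t(\bX r)-\M(\bX r)$, which is $o_P(1)$ by Lemma \ref{lem:mean}. With
probability tending to one,
\[
0\ \ge\ \Tr_t\ell_t(\wh\theta_t)-\Tr_t\ell_t(\theta_t^*)\ \ge\
-\|\gamma\|\,\|\wh\theta_t-\theta_t^*\|+\frac\kappa2\|\wh\theta_t-\theta_t^*\|^2 ,
\]
and so $\|\wh\theta_t-\theta_t^*\|\le2\|\gamma\|/\kappa=o_P(1)$.

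Also, $\theta_t^*$ is bounded, since
$\kappa\|\theta_t^*\|^2/2\le\M\ell_t(0)-\M\ell_t(\theta_t^*)\le1$. The shares are
consistent by Lemma \ref{lem:mean}, so $\wh\theta_\CO-\theta_\CO^*=o_P(1)$ as
well. Both links are $1$-Lipschitz and the noise cancels. Hence, for all three
types,
\[
\M|\wh f_t-f_t|\le\|\wh\theta_t-\theta_t^*\|\cdot\M\|\bX\|=o_P(1).
\]
This is \eqref{eq:stable}, and Theorem \ref{thm:general} gives \eqref{eq:goal}.

(b) We check the hypotheses of (a) under Assumption \ref{as:PK}. Its part (i)
gives $\rho=O(1/J)$ and Assumption \ref{as:ours}(i). Its part (iii) gives the
eigenvalue condition and $\rho K^2=O(\log^2J/J)$. Its part (iv)(b), applied to
$(q_t^*-\delta,q_t^*]$ and $(q_t^*,q_t^*+\delta]$, gives Assumption
\ref{as:ours}(iii) for small $\delta$, and hence for all $\delta$. In particular,
the scores are not constant. So its part (iv)(a) bounds
$\limsup_J\{F_t(-\delta)-F_t(\delta)\}$ by a constant times $\delta$, which gives
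Assumption \ref{as:ours}(ii). \qed

\section{Proof of Lemmas in the Supplementary Material}\label{sec:lemproofs}

\subsection{Proof of Lemma \ref{lem:mean}}

Let $p_1=m/J$, $p_0=1-p_1$, and $L(g)=\M\{\ind(Z=z)g\}$, so that
$\M_zg=L(g)/L(1)$. Let $g_j=\sum_ig_{ji}$ and $\bar g=\sum_jg_j/J$. Under simple
random sampling, $L(g)$ has mean $p_z\M g$ and variance
\[
\frac{p_0p_1J}{(J-1)N^2}\sum_j(g_j-\bar g)^2\ \le\ \frac1{N^2}\sum_jg_j^2\ \le\
\rho\,\M g^2 ,
\]
where the last step is the Cauchy--Schwarz inequality. By Chebyshev's inequality,
$L(1)=p_z+o_P(1)$ and $L(g-\M g)=o_P(1)$. Since $p_z$ is bounded away from zero,
\[
|\M_z\wh g-\M g|\le\frac{\M|\wh g-g|+|L(g-\M g)|}{L(1)}=o_P(1).
\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:classifier}}

Drop the subscript $t$, put $s=f-q^*$, and take a constant $\delta>0$. Once
$h<\delta$, \eqref{eq:sandwich} and \eqref{eq:threshold} give
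$F(\delta)-c\le\pi\le F(-\delta)+c$. Both $F(0)$ and $\M C$ lie between
$F(\delta)$ and $F(-\delta)$. As $\delta$ is arbitrary, Assumption
\ref{as:ours}(ii) shows that both equal $\pi+o(1)$. This proves the first claim.
By Lemma \ref{lem:mean},
\begin{equation}\label{eq:pihat}
\wh\pi=\pi+o_P(1)=F(0)+o_P(1).
\end{equation}
The three shares sum to one and are bounded away from zero. So $0<\wh\pi<1$, and
$\wh q$ exists, with probability tending to one.

Let $u=\ind(|\wh f-f|+\wh h>\delta)$ mark the individuals whose scores are poorly
estimated. Then $\M u\le(\M|\wh f-f|+\wh h)/\delta=o_P(1)$, and so
$\Tr u=o_P(1)$ by Lemma \ref{lem:mean}.

If $\wh q\ge q^*+2\delta$, every individual with $u=0$ and $s\le\delta$ has
$\wh f-\wh q\le-\wh h$. By \eqref{eq:sandwich}, \eqref{eq:threshold}, and Lemma
\ref{lem:mean}, this event implies
\[
\wh\pi\ \le\ \Tr\,\ind(s>\delta)+\Tr u+\wh c\ =\ F(\delta)+o_P(1).
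\]
If $\wh q\le q^*-2\delta$, every individual with $u=0$ and $s>-\delta$ has
$\wh f-\wh q\ge\wh h$. This event implies
\[
\wh\pi\ \ge\ \Tr\,\ind(s>-\delta)-\Tr u-\wh c\ =\ F(-\delta)+o_P(1).
\]
By \eqref{eq:pihat} and Assumption \ref{as:ours}(iii), both events have
probability tending to zero.

Outside these events, every individual with $u=0$ has
$|(\wh f-\wh q)-s|<3\delta$, and therefore has $\wh C=C$ unless $|s|<3\delta$. So,
with probability tending to one,
\[
\M|\wh C-C|\le F(-3\delta)-F(3\delta)+\M u .
\]
Let $J\to\infty$ and then $\delta\downarrow0$. Assumption \ref{as:ours}(ii) gives
the second claim. \qed

\subsection{Proof of Lemma \ref{lem:lp}}

We use LP duality in the following form \citep[Chapter 7]{Schrijver1986}. If
$\{x:Ax\le b\}$ is nonempty and bounded, there is $y\ge0$ with $A\T y=w$ and
$b\T y=U(b)$ whose positive entries correspond to linearly independent rows of
$A$. The rows in the last line of \eqref{eq:lp} ensure boundedness for every
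right-hand side.

(a) By Cramer's rule, each positive entry of $y$ is a ratio of two determinants of
order at most $18$. The denominator is a nonzero integer. The rows of the
numerator are subvectors of $w$ and of at most $17$ linearly independent rows of
$A$. Here $\|w\|=2$. At most two of these rows of $A$ have norm $\sqrt6$, namely
those for $S\po0$ and $S\po1$, and the others have norm at most $\sqrt2$.
Hadamard's inequality gives $\|y\|_\infty\le2\cdot6\cdot2^{15/2}<H$. If
$Ax\le b'$, then
\[
w\T x=y\T Ax\le y\T b'\le U(b)+H\|b'-b\|_1 .
\]
Maximizing over $x$ and then exchanging $b$ and $b'$ proves (a).

(b) Let $\epsilon=\|\wh b-b\|_1$ and $d=w\T\wh x-U(b)$, and let
$v=\|(A\wh x-\wh b)_+\|_1$ be the violation at $\wh x$. Put
$b'=\max(\wh b,A\wh x)$ entrywise. Every $x$ with $Ax\le b'$ is nonnegative and
has violation at most $v$, so optimality of $\wh x$ gives $w\T x\le w\T\wh x$.
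Thus $w\T\wh x=U(b')$, and (a) yields
\[
|d|\le H\|b'-b\|_1\le H(v+\epsilon).
\]
Next, a maximizer of the population LP has objective $U(b)$ and violation at most
$\epsilon$. Comparing $\wh x$ with it gives $d\ge\Lambda(v-\epsilon)$, so
$v\le\epsilon+|d|/\Lambda$. Together,
$|d|\le2H\epsilon+H|d|/\Lambda\le2H\epsilon+|d|/2$, which gives
$|d|\le4H\epsilon$. \qed

\end{document}
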